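\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear,round]{natbib}

\theoremstyle{plain}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\newcommand{\pr}{\mathrm{pr}}
\newcommand{\T}{^{\mathrm{T}}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Fb}{\overline{F}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\pval}{\textup{\textsc{pval}}}
\renewcommand{\labelenumi}{\alph{enumi})}

\title{\textbf{Sharp Hazard Rate and Likelihood Ratio Bounds for the
Multivariate Behrens--Fisher Distribution}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider the null distribution of the Behrens--Fisher statistic $T^2$ for two
independent $p$-variate normal samples of sizes $m,n>p$, and let
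$\nu=\min\{m,n\}-1$. The bounds of Hsu, of Eaton and Olshen, and of Qiu and
Zhang compare it, in the usual stochastic order and for proportional
covariances, with Hotelling's distribution on $\nu$ degrees of freedom. We
determine how far this comparison extends to the hazard rate and likelihood
ratio orders. For all positive definite covariance matrices, Hotelling's hazard
rate is a sharp lower bound for that of $T^2$. The resulting $p$-value therefore
stays valid after conditioning on its being below a fixed threshold and dividing
by that threshold. If $\nu\ge p+2$, the ratio of the density of $T^2$ to
Hotelling's density decreases beyond
$t_*=\{\nu(\nu+1)(\nu-p)/(\nu-p-1)\}^{1/2}-\nu$. Examples show that no smaller
threshold serves for all covariances, and that no finite one does if
$\nu\le p+1$. For proportional covariances we also prove a sharp upper bound for
the hazard rate. The results imply the inequalities conjectured by Eaton and
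Olshen, whose proof by Qiu and Zhang uses a lemma that fails for $p\ge3$.

\noindent\textbf{Keywords}: Behrens--Fisher problem; Hazard rate order;
Likelihood ratio order; Selective inference; Uniformly valid $p$-value.
\end{abstract}

\section{Introduction}

The Behrens--Fisher problem asks whether two normal populations have the same
mean when nothing is known about their variances. For independent samples of
sizes $m$ and $n$, the usual statistic is
$T=(\overline X-\overline Y)/(S_1^2/m+S_2^2/n)^{1/2}$, and its null distribution
involves the variance ratio. \citet{hsu} proved that $|T|$ lies stochastically
between $|t_{m+n-2}|$ and $|t_\nu|$, where $\nu=\min\{m,n\}-1$. Other proofs and
extensions are due to \citet{hajek}, \citet{mickey} and \citet{lawton}. The
procedure that refers $T$ to $t_\nu$ is thus valid in finite samples; see
\citet{wang} for a recent study of it.

In dimension $p$, Hotelling's distributions take the place of Student's.
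\citet{eaton} obtained both bounds for $p=2$ and proportional covariance
matrices, and conjectured them for larger $p$. \citet{qiu} stated the bounds for
every $p$, again under proportionality, and raised the question of general
covariances. Their argument has a gap for $p\ge3$, which we describe in
Section~\ref{sec:problem}.

All of these results concern the usual stochastic order, which is what a single
test requires. More is needed when a $p$-value is examined only because it is
small. The conditional tests of \citet{zhao}, for instance, discard the
$p$-values above a threshold and divide the others by that threshold. For an
exact $p$-value this is harmless. For a conservative one, it is valid at all
thresholds precisely when the true null distribution lies below the reference
distribution in the hazard rate order. The standard sufficient condition is the
still stronger likelihood ratio order, that is, a nondecreasing density of the
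$p$-value. The closest earlier result on these orders that we know is that of
\citet{pinelis}. He showed that Student's distributions are ordered in hazard
rate on the positive half-line, and that the ratio of two Student densities
changes its direction of monotonicity at $1$. This covers the single variance
ratio at which the univariate $T$ is exactly $t_{m+n-2}$.

In this article we settle both orders for the conservative bound, for normal
samples with $m,n>p$. The hazard rate order holds in every dimension and for all
positive definite covariance matrices. The likelihood ratio order fails in
general. When $\nu\ge p+2$ it holds on a half-line $[t_*,\infty)$, and we find
the smallest $t_*$ that works for all covariances. When $\nu\le p+1$ there is no
such half-line. To our knowledge these statements are new even for $p=1$. We
also strengthen the bound with $m+n-2$ degrees of freedom to the hazard rate
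order under proportional covariances, an assumption that cannot be dropped on
that side. The main tool is a likelihood ratio comparison that reduces the
problem to dimension one along each ray of $\mathbb R^p$.

Section~\ref{sec:problem} fixes the notation and examines the existing bounds.
Section~\ref{sec:main} contains the three theorems.
Section~\ref{sec:numerical} evaluates the threshold and works out an example in
closed form, and Section~\ref{sec:discussion} discusses the limits of the
results. Two lemmas are proved in the appendix.

\section{Multivariate Behrens--Fisher Problem}
\label{sec:problem}

Let $X_1,\ldots,X_m\sim N(\mu_1,\Sigma_1)$ and
$Y_1,\ldots,Y_n\sim N(\mu_2,\Sigma_2)$ be independent vectors in $\mathbb R^p$,
with $\Sigma_1$ and $\Sigma_2$ positive definite. In terms of the sample means
and the unbiased sample covariance matrices, the statistic for
$H_0:\mu_1=\mu_2$ is
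\[
T^2=(\overline X-\overline Y)\T(S_1/m+S_2/n)^{-1}(\overline X-\overline Y).
\]
Throughout, $H_0$ holds and $m,n>p$. We write
\[
\nu_1=m-1,\qquad \nu_2=n-1,\qquad \nu=\min\{\nu_1,\nu_2\}\ge p,\qquad
N=\nu_1+\nu_2 .
\]
Put $\Omega=\Sigma_1/m+\Sigma_2/n$ and
$C_j=\Omega^{-1/2}\Sigma_j\Omega^{-1/2}/\{\nu_j(\nu_j+1)\}$. Standardizing by
$\Omega^{-1/2}$ gives
\begin{equation}
T^2\overset{d}{=}Z\T W^{-1}Z,\qquad W=W_1+W_2,\qquad \nu_1C_1+\nu_2C_2=I_p,
\label{eq:canonical}
\end{equation}
where $Z\sim N(0,I_p)$, $W_j$ is Wishart with scale $C_j$ and $\nu_j$ degrees of
freedom, and the three are independent. The covariances are proportional
exactly when $C_1$ and $C_2$ are multiples of $I_p$.

Let $f$ and $\Fb$ be the density and the survival function of $T^2$. Given $W$,
the vector $W^{-1/2}Z$ has density $(2\pi)^{-p/2}D\exp(-z\T Wz/2)$, where
$D=(\det W)^{1/2}$. Polar coordinates therefore give
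\begin{equation}
f(t)=\frac{t^{p/2-1}}{2^{p/2}\Gamma(p/2)}\int L_u(t)\dd\sigma(u),\qquad
L_u(t)=E\{D\exp(-t\,u\T Wu/2)\},
\label{eq:density}
\end{equation}
with $\sigma$ the uniform probability measure on the unit sphere. Hotelling's
distribution on $d\ge p$ degrees of freedom is the law of
$d\chi^2_p/\chi^2_{d-p+1}$, with independent numerator and denominator. We
denote its survival function by $\Fb_d$ and its density by
\begin{equation}
f_d(t)\propto t^{p/2-1}(d+t)^{-(d+1)/2}.
\label{eq:hotelling}
\end{equation}
The bounds of \citet{hsu} for $p=1$, of \citet{eaton} for $p=2$, and of
\citet[Theorem~2]{qiu} for general $p$ say that, for proportional covariances,
\begin{equation}
\Fb_N(t)\le\Fb(t)\le\Fb_\nu(t),\qquad t>0.
\label{eq:old}
\end{equation}

\citet{qiu} deduce (\ref{eq:old}) from their Lemma~2, which asserts that
$\pr(Z\T M^{-1}Z\le t)$ is concave in the positive definite matrix $M$. For
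$p\ge3$ this is false. At $M=sI_p$ the probability is $\pr(\chi^2_p\le st)$,
which is strictly convex in $s$ while $st<p-2$. (The second derivative in their
proof omits the mixed partial derivatives with respect to distinct eigenvalues.)
Their Theorem~1, a stochastic ordering under majorization for weighted sums of
exchangeable matrices, fails for the same reason: take a random permutation of
$(I_p,2I_p)$, the weights $(1/2,1/2)$ and $(1,0)$, and $2t<p-2$. We use neither
statement. The inequalities (\ref{eq:old}) are nevertheless true, and follow
from Theorems~\ref{thm:hazard} and~\ref{thm:pooled} below.

\section{Main Results}
\label{sec:main}

The theorems rest on two lemmas, which are proved in the appendix. The first
compares each function $L_u$ in (\ref{eq:density}) with its analogue for a
univariate problem in which one sample has lost $p-1$ degrees of freedom. For a
unit vector $u$ and $t\ge0$, define
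\[
c_j=u\T C_ju,\qquad b_j=\frac{c_j}{1+c_jt},\qquad r_j=\nu_j-p,\qquad
J_u(t)=-\frac{2L_u'(t)}{L_u(t)} .
\]
By (\ref{eq:canonical}), $\nu_1c_1+\nu_2c_2=1$, and so $0<c_j<1/\nu$. Also let
$r=\nu-p$ and
\[
\Delta(t)=1-\frac1r-\frac{\nu(\nu+1)}{(\nu+t)^2},
\]
with $\Delta(t)=-\infty$ when $r=0$.

\begin{lem}
\label{lem:ray}
Fix a unit vector $u$, and number the two samples so that $c_1\ge c_2$.
\begin{enumerate}
\item Let $V=c_1A+c_2B$, where $A\sim\chi^2_{\nu_1-p+1}$ and
$B\sim\chi^2_{\nu_2}$ are independent, and let
\[
K_u(t)=(1+c_1t)^{-(p-1)/2}E(V^{1/2}e^{-tV/2}).
\]
Then $L_u/K_u$ is nonincreasing on $(0,\infty)$.
\item For every $t>0$,
\[
J_u(t)\ge\nu_1b_1+\nu_2b_2+\frac{r_1b_1^2+\nu_2b_2^2}{r_1b_1+\nu_2b_2}.
\]
\item If $\nu_1=\nu$, $C_1=(1-\epsilon)I_p/\nu$ and $C_2=\epsilon I_p/\nu_2$,
then for every $t>0$,
\[
\limsup_{\epsilon\downarrow0}\frac1\epsilon
\left\{J_u(t)-\frac{\nu+1}{\nu+t}\right\}\le\Delta(t).
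\]
\end{enumerate}
\end{lem}

The numbering in Lemma~\ref{lem:ray} may depend on $u$, and in parts a) and b)
the first sample need not be the smaller one. To state the second lemma we need
hazard rates of functions that are not normalized.

\begin{defn}
The hazard rate of a positive continuous function $g$ that is integrable at
infinity is $h[g](t)=g(t)/\int_t^\infty g(s)\dd s$. A distribution with density
$g_1$ is smaller than one with density $g_2$ in the hazard rate order if
$h[g_1]\ge h[g_2]$, and in the likelihood ratio order if $g_1/g_2$ is
nonincreasing.
\end{defn}

We will use two standard rules \citep[see][]{caperaa,shaked}.
\begin{itemize}
\item[(R1)] If $g_1/g_2$ is nonincreasing on $[t,\infty)$, then
$h[g_1](t)\ge h[g_2](t)$.
\item[(R2)] If $h[g_1]\ge h[g_2]$ on $[t,\infty)$, and $w$ is positive,
continuous and nondecreasing with $wg_2$ integrable there, then
$h[wg_1](t)\ge h[wg_2](t)$.
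\end{itemize}
The first is immediate. For the second, let $U$ have density proportional to $g$
on $[t,\infty)$. Then $h[wg](t)=h[g](t)w(t)/Ew(U)$, and
$\pr(U>s)=\exp(-\int_t^sh[g])$ decreases when $h[g]$ increases.

\begin{lem}
\label{lem:scalar}
Let $V=\sum_{i=1}^q\lambda_i\zeta_i^2$, where $\lambda_i>0$ and
$\zeta_0,\ldots,\zeta_q$ are independent $N(0,1)$ variables. Let
$g(t)=t^{-1/2}E(V^{1/2}e^{-tV/2})$, which is proportional to the density of
$\zeta_0^2/V$.
\begin{enumerate}
\item For every $t>0$, $2h[g](t)\ge\sum_i\lambda_i/(1+\lambda_it)$.
\item If $\sum_i\lambda_i=1$ and $\max_i\lambda_i\le1/\nu$, then $\zeta_0^2/V$
is smaller than $t_\nu^2$ in the hazard rate order.
\end{enumerate}
\end{lem}

Our first theorem is the lower bound for the hazard rate.

\begin{thm}
\label{thm:hazard}
Let $m,n>p$. Under $H_0$, for all positive definite $\Sigma_1$ and $\Sigma_2$,
\begin{equation}
\frac{f(t)}{\Fb(t)}\ge\frac{f_\nu(t)}{\Fb_\nu(t)},\qquad t>0.
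\label{eq:hazard}
\end{equation}
Equivalently, $\Fb/\Fb_\nu$ is nonincreasing, and in particular
$\Fb\le\Fb_\nu$. For each $t$, the right side of (\ref{eq:hazard}) is the
infimum of the left side over the covariance matrices.
\end{thm}

\begin{proof}
It suffices to show that, for every unit vector $u$,
\begin{equation}
h[t^{p/2-1}K_u]\ge h[f_\nu].
\label{eq:goal}
\end{equation}
Indeed, Lemma~\ref{lem:ray}a) and (R1) then give
\[
t^{p/2-1}L_u(t)\ge h[f_\nu](t)\int_t^\infty s^{p/2-1}L_u(s)\dd s,
\]
and integration over $u$ gives (\ref{eq:hazard}). For $p=1$, (\ref{eq:goal}) is
Lemma~\ref{lem:scalar}b).

Let $p\ge2$. We move the origin by putting $\tau=\nu+t$ and
$\hat c_j=c_j/(1-\nu c_j)>0$. Then $1+\hat c_j\tau=(1+c_jt)/(1-\nu c_j)$ and
$\hat c_j/(1+\hat c_j\tau)=b_j$. Exponential tilting of $A$ and $B$ shows that
\begin{equation}
E(V^{1/2}e^{-tV/2})
=(1+c_1t)^{-(\nu_1-p+1)/2}(1+c_2t)^{-\nu_2/2}E(b_1A+b_2B)^{1/2}.
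\label{eq:tilt}
\end{equation}
This expression changes only by a constant factor when $(c_1,c_2,t)$ is replaced
by $(\hat c_1,\hat c_2,\tau)$. Hence
\[
\tau^{p/2-1}K_u(\tau-\nu)\propto\pi_1(\tau)^{(p-1)/2}\,\hat g(\tau),\qquad
\pi_j(\tau)=\frac{\hat c_j\tau}{1+\hat c_j\tau},
\]
where $\hat g$ is the function of Lemma~\ref{lem:scalar} for
$\hat c_1A+\hat c_2B$.

Fix $\tau_0>\nu$, and let
\[
\kappa=(\nu_1-p+1)\pi_1(\tau_0)+\nu_2\pi_2(\tau_0),\qquad
\delta=(p-1)\{1-\pi_1(\tau_0)\}.
\]
Each $\pi_j$ is increasing and $\pi_j(\nu)=\nu c_j$, so
\[
\kappa-\delta=\nu_1\pi_1(\tau_0)+\nu_2\pi_2(\tau_0)-(p-1)\ge\nu-p+1>0.
\]
By Lemma~\ref{lem:scalar}a), on $[\tau_0,\infty)$ we have
$h[\hat g](\tau)\ge\kappa/(2\tau)$, which is the hazard rate of
$\tau^{-1-\kappa/2}$. Rule (R2) with the weight $\tau^{\delta/2}$ gives
$h[\tau^{\delta/2}\hat g](\tau_0)\ge(\kappa-\delta)/(2\tau_0)$. Since
$\tau\pi_1'/\pi_1=1-\pi_1$, the function $\pi_1^{(p-1)/2}\tau^{-\delta/2}$ is
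nonincreasing on $[\tau_0,\infty)$. By (R1),
\[
h[\pi_1^{(p-1)/2}\hat g](\tau_0)\ge\frac{\kappa-\delta}{2\tau_0}
\ge\frac{\nu-p+1}{2\tau_0}.
\]
As $\tau_0$ was arbitrary, in the original variable we have proved that
\[
h[(\nu+t)^{p/2-1}K_u]\ge h[(\nu+t)^{p/2-1}(\nu+t)^{-(\nu+1)/2}]
\quad\text{on }(0,\infty).
\]
The weight $\{t/(\nu+t)\}^{p/2-1}$ is nondecreasing because $p\ge2$. A second
application of (R2) yields (\ref{eq:goal}).

Finally, suppose that $\nu_1=\nu$, and let $\Sigma_2\to0$ with $\Sigma_1$ fixed.
Then $C_1\to I_p/\nu$ and $C_2\to0$. Dominated convergence in
(\ref{eq:density}) gives $f\to f_\nu$ pointwise, and Scheff\'e's lemma gives
$\Fb\to\Fb_\nu$. Thus the bound is sharp.
\end{proof}

The second theorem identifies the range in which Theorem~\ref{thm:hazard} can be
improved to the likelihood ratio order. For $\nu\ge p+2$ let
\begin{equation}
t_*=\left\{\frac{\nu(\nu+1)(\nu-p)}{\nu-p-1}\right\}^{1/2}-\nu .
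\label{eq:threshold}
\end{equation}
This is the zero of the increasing function $\Delta$. It exceeds $1$, because
$\Delta(1)=1/(\nu+1)-1/r<0$.

\begin{thm}
\label{thm:lr}
Let $m,n>p$, assume $H_0$, and put $R=f/f_\nu$.
\begin{enumerate}
\item If $\nu\ge p+2$ and $t>t_*$, then $R'(t)<0$ for all positive definite
$\Sigma_1$ and $\Sigma_2$.
\item If $\nu\ge p+2$ and $0<t<t_*$, or if $\nu\in\{p,p+1\}$ and $t>0$, then
there are proportional positive definite $\Sigma_1$ and $\Sigma_2$ for which
$R'(t)>0$.
\end{enumerate}
\end{thm}

\begin{proof}
By (\ref{eq:density}) and (\ref{eq:hotelling}), $-R'(t)$ is a positive multiple
of
\begin{equation}
\int L_u(t)\left\{J_u(t)-\frac{\nu+1}{\nu+t}\right\}\dd\sigma(u).
\label{eq:derivative}
\end{equation}
In each case of b) we have $\Delta(t)<0$. For the covariances of
Lemma~\ref{lem:ray}c) the integrand does not depend on $u$, and it is negative
when $\epsilon$ is small. This proves b).

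For a), fix $u$ and $t>t_*>1$. We first remove the dependence of the bound in
Lemma~\ref{lem:ray}b) on the larger sample size. Let $a_j=\nu_jc_j$, so that
$a_1+a_2=1$ and $b_j=a_j/(\nu_j+ta_j)$. Define
\[
\beta_j=\frac{a_j}{\nu+ta_j},\qquad q_j=\frac{r\beta_j}{r\beta_j+1-a_j}.
\]
We have $b_j\le\beta_j$. Since $(x-p)/(x+ta_j)$ increases with $x$, we also have
$r\beta_j\le r_jb_j\le\nu_jb_j\le a_j$. It follows that $q_j\le a_j\le ta_j$ and
\[
\frac{r_1b_1}{r_1b_1+\nu_2b_2}\ge q_1,\qquad
\frac{\nu_2b_2}{r_1b_1+\nu_2b_2}\ge q_2 .
\]
Using $\nu_jb_j=a_j-ta_jb_j$ and $\nu\beta_j=a_j-ta_j\beta_j$, we obtain from
Lemma~\ref{lem:ray}b) that
\[
J_u(t)\ge\sum_j\{a_j-b_j(ta_j-q_j)\}
\ge\sum_j\{a_j-\beta_j(ta_j-q_j)\}=\sum_j\beta_j(\nu+q_j).
\]

Let $z=a_1a_2>0$. Direct calculation gives
\[
\beta_j-\frac{a_j}{\nu+t}=\frac{tz}{(\nu+t)(\nu+ta_j)},\qquad
\beta_j(1-q_j)=\frac{z}{\nu-pa_j+tz},
\]
and therefore
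\begin{equation}
J_u(t)-\frac{\nu+1}{\nu+t}\ge
z\left\{\frac{(\nu+1)t}{\nu+t}\sum_j\frac1{\nu+ta_j}
-\sum_j\frac1{\nu-pa_j+tz}\right\}.
\label{eq:twosums}
\end{equation}
The two sums satisfy
\begin{align*}
\sum_j\frac1{\nu+ta_j}&=\frac{2\nu+t}{\nu(\nu+t)+t^2z}
\ge\frac{2\nu+t}{(\nu+t)(\nu+tz)},\\
\sum_j\frac1{\nu-pa_j+tz}&\le\frac{\nu}{\nu+tz}\sum_j\frac1{\nu-pa_j}
\le\frac{\nu}{\nu+tz}\left(\frac1\nu+\frac1r\right),
\end{align*}
where the last step uses the convexity of $1/(\nu-pa)$ for $0\le a\le1$.
Substitute these in (\ref{eq:twosums}), and write
$t(2\nu+t)=(\nu+t)^2-\nu^2$. The result is
\[
J_u(t)-\frac{\nu+1}{\nu+t}\ge\frac{\nu z}{\nu+tz}\,\Delta(t)>0 .
\]
Hence (\ref{eq:derivative}) is positive, which proves a).
\end{proof}

The third theorem strengthens the other half of (\ref{eq:old}).

\begin{thm}
\label{thm:pooled}
Let $m,n>p$. Under $H_0$, if $\Sigma_2=k\Sigma_1$ for some $k>0$, then
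\[
\frac{f(t)}{\Fb(t)}\le\frac{f_N(t)}{\Fb_N(t)},\qquad t>0,
\]
and in particular $\Fb\ge\Fb_N$. Equality holds when $k=n(n-1)/\{m(m-1)\}$.
\end{thm}

\begin{proof}
We may write $W=G\Lambda G\T$, where $G$ is a $p\times N$ matrix of independent
$N(0,1)$ entries and $\Lambda$ is a positive diagonal matrix of trace one. At
the stated value of $k$ we have $\Lambda=I_N/N$, and then $f=f_N$.

Since $L_u$ does not depend on $u$, take $u$ to be the first coordinate vector.
Let $y\T$ be the first row of $G$, and put $\lambda=y\T\Lambda y/\|y\|^2$. The
pair $(D/\|y\|,\lambda)$ is independent of $\|y\|$. Integrating out $\|y\|$
gives $L_u(t)=E\{D(1+t\lambda)^{-(N+1)/2}\}$. With $v=N/(N+t)$, it follows that
\[
R_N(t):=\frac{f(t)}{f_N(t)}
=\frac{E[D\{v+N\lambda(1-v)\}^{-(N+1)/2}]}{E\{\det(GG\T/N)^{1/2}\}} .
\]
This is convex in $v$. Thus for some $t_0\in[0,\infty]$, $R_N$ is nonincreasing
before $t_0$ and nondecreasing after it.

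The matrix $Q=(GG\T)^{-1/2}G$ has orthonormal rows and is independent of
$GG\T$. Its squared $p\times p$ minors sum to one and have a common mean. Let
$e_p(\Lambda)$ be the $p$th elementary symmetric function of the diagonal of
$\Lambda$. Jensen's inequality, the Cauchy--Binet formula and Maclaurin's
inequality give
\[
R_N(0)^2=[E\{\det(NQ\Lambda Q\T)^{1/2}\}]^2\le E\det(NQ\Lambda Q\T)
=N^pe_p(\Lambda)\Big/\binom Np\le1 .
\]
If $t\ge t_0$, the theorem follows from (R1). If $t<t_0$, then $f\le f_N$ on
$(0,t]$. Hence $f(t)\le f_N(t)$ and $\Fb(t)\ge\Fb_N(t)$, and the theorem follows
again.
\end{proof}

The $p$-value proposed by \citet{qiu} is $\pval=\Fb_\nu(T^2)$; for $p=1$ it is
Hsu's two-sided $p$-value. At $\alpha=\Fb_\nu(t)$ its distribution function is
$\Fb(t)$ and its density is $R(t)$. Theorems~\ref{thm:hazard} and~\ref{thm:lr}
therefore have the following consequence.

\begin{cor}
\label{cor:pvalue}
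Let $m,n>p$. Under $H_0$, for all positive definite $\Sigma_1$ and $\Sigma_2$,
the ratio $\pr(\pval\le\alpha)/\alpha$ is nondecreasing in $\alpha\in(0,1]$.
Equivalently,
\begin{equation}
\pr(\pval\le\alpha s\mid\pval\le s)\le\alpha\qquad
\text{for all }\alpha,s\in(0,1].
\label{eq:uniform}
\end{equation}
If $\nu\ge p+2$, the density of $\pval$ is increasing on $(0,\alpha_*]$, where
$\alpha_*=\Fb_\nu(t_*)$, and no larger endpoint has this property for all
covariances. If $\nu\le p+1$, no positive endpoint has it for all covariances.
\end{cor}

Property (\ref{eq:uniform}) is called uniform validity by \citet{zhao}. Together
with independence across the comparisons, it is the hypothesis under which their
conditional tests have the nominal level.

\section{Numerical Illustration}
\label{sec:numerical}

Table~\ref{tab:threshold} evaluates (\ref{eq:threshold}) and $\alpha_*$. Neither
depends on the larger sample size. The last two columns correspond to the
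designs simulated by \citet{qiu}. In those designs the null density of the
$p$-value increases over almost the whole unit interval, whatever the
covariances are. For fixed $p$ and $\nu\to\infty$ we have $t_*\to1$, the turning
point that \citet{pinelis} found within Student's family.

\begin{table}[ht]
\centering
\begin{tabular}{c|cc|cc|cc}
\hline
 & \multicolumn{2}{c|}{$p=1$} & \multicolumn{2}{c|}{$p=2$}
 & \multicolumn{2}{c}{$p=5$}\\
$\min\{m,n\}$ & 10 & 100 & 10 & 100 & 10 & 100\\
\hline
$t_*$ & 1.14 & 1.01 & 1.25 & 1.02 & 1.95 & 1.03\\
$\alpha_*$ & 0.31 & 0.32 & 0.60 & 0.61 & 0.94 & 0.96\\
\hline
\end{tabular}
\caption{The sharp threshold for the likelihood ratio order, on the scale of
$T^2$ and on the scale of the $p$-value.}
\label{tab:threshold}
\end{table}

The absence of a threshold for $\nu\le p+1$ can be seen in closed form when
$p=1$ and $m=n=3$. Here $f_2(t)=t^{-1/2}(2+t)^{-3/2}$, and $W$ is a sum of two
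independent exponential variables with means $a=1-\epsilon$ and $\epsilon$. For
$0<\epsilon<1/2$ its density is $(e^{-w/a}-e^{-w/\epsilon})/(a-\epsilon)$. Hence
$f(t)=\{a^2f_2(at)-\epsilon^2f_2(\epsilon t)\}/(a-\epsilon)$, and
\[
R'(t)=\frac{3a\epsilon(2+t)^{1/2}}{a-\epsilon}
\left\{\frac{a^{1/2}}{(2+at)^{5/2}}
-\frac{\epsilon^{1/2}}{(2+\epsilon t)^{5/2}}\right\}.
\]
The density ratio increases until
$(2+at)/(2+\epsilon t)=(a/\epsilon)^{1/5}$. As $\epsilon\to0$ this point is
asymptotic to $2\epsilon^{-1/5}$, so it moves arbitrarily far into the tail. The
tail ratio is still nonincreasing everywhere, by Theorem~\ref{thm:hazard}.

\section{Discussion and Conclusion}
\label{sec:discussion}

For two normal samples with $m,n>p$, the conservative bound in (\ref{eq:old})
needs no relation between the covariance matrices, and it holds in the hazard
rate order. Theorem~\ref{thm:lr} determines how much of the likelihood ratio
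order can be added. Two further examples mark other limits.

First, Theorem~\ref{thm:pooled} is false without proportionality, even in the
usual stochastic order. Take $p=2$, $m=n=3$, $\Sigma_1=\diag(1,\epsilon)$ and
$\Sigma_2=\diag(\epsilon,1)$. As $\epsilon\to0$, $W$ tends to a diagonal matrix
with independent standard exponential entries. By (\ref{eq:density}),
$f(0)=ED/2\to\pi/8$, whereas $f_4(0)=3/8$. So for small $\epsilon$ we have
$\Fb(t)<\Fb_N(t)$ at all sufficiently small $t>0$.

Second, the hazard rate order does not follow from exchangeability and
majorization alone, even in dimension two, where the theory of \citet{eaton}
applies. Let $(M_1,M_2)$ equal $(I_2,I_2)$ with probability $1/2$, and be a
random permutation of $(2I_2,4I_2)$ otherwise. For an independent
$Z\sim N(0,I_2)$,
\[
\frac{\pr[Z\T\{(M_1+M_2)/2\}^{-1}Z>t]}{\pr(Z\T M_1^{-1}Z>t)}
=\frac{e^{-t/2}+e^{-3t/2}}{e^{-t/2}+(e^{-t}+e^{-2t})/2}.
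\]
This ratio is less than one for $t>0$ and tends to one at both ends, so it is
not monotone.

Our proof of Lemma~\ref{lem:ray} uses the fact that there are only two
covariance matrices, in particular to diagonalize them simultaneously. We do not
know whether Theorems~\ref{thm:hazard} and~\ref{thm:lr} extend to a linear
contrast of three or more mean vectors with arbitrary covariances.

\appendix
\section{Appendix}

\subsection{Proof of Lemma \ref{lem:ray}}

\begin{proof}
For $x>0$ define
\[
\phi(x)=E(A+xB)^{1/2},\qquad
\omega(x)=\frac{2x\phi'(x)}{\phi(x)}
=\frac{E\{xB(A+xB)^{-1/2}\}}{E(A+xB)^{1/2}} .
\]
By (\ref{eq:tilt}) and $\mathrm db_j/\mathrm dt=-b_j^2$, the quantity
$-2K_u'(t)/K_u(t)$ equals the right side of
\begin{equation}
J_u(t)\ge\nu_1b_1+\nu_2b_2+b_1-(b_1-b_2)\,\omega(b_2/b_1).
\label{eq:key}
\end{equation}
Thus a) is equivalent to (\ref{eq:key}). We prove (\ref{eq:key}) in four steps
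and then deduce b) and c).

\medskip
\emph{Step 1: an identity for $J_u$.}
Write $W_j=\sum_{i\in\mathcal I_j}x_ix_i\T$, where $\mathcal I_1$ and
$\mathcal I_2$ partition $\{1,\ldots,N\}$ and the $x_i\sim N(0,C_j)$,
$i\in\mathcal I_j$, are independent. Fix $t$, and tilt their joint law by
$\exp(-t\,u\T Wu/2)$. The $x_i$ remain independent and centered normal, now with
covariances $\Gamma_j=(C_j^{-1}+tuu\T)^{-1}$, and $u\T\Gamma_ju=b_j$. In the
rest of the proof, expectations involving the $x_i$ refer to this tilted law.
Then $J_u(t)=E(D\,u\T Wu)/ED$.

By the Cauchy--Binet formula, $D$ is the Euclidean norm of the vector of
$p\times p$ minors of $\Xi=(x_1,\ldots,x_N)$. It is therefore locally Lipschitz,
with a gradient of polynomial growth, and $\nabla_{x_i}D=DW^{-1}x_i$ almost
everywhere. For $i\in\mathcal I_j$, Gaussian integration by parts gives
\[
E(Dx_ix_i\T)=\Gamma_j\,ED+\Gamma_jE(DW^{-1}x_ix_i\T).
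\]
Define
\[
\Theta_j=\frac{E(DW^{-1}W_j)}{ED},\qquad v_j=\frac{\Gamma_ju}{b_j},\qquad
\theta_j=v_j\T\Theta_ju .
\]
Then $\Theta_1+\Theta_2=I_p$ and $u\T v_j=1$, and summing over $i$ yields
\begin{equation}
J_u(t)=\nu_1b_1+\nu_2b_2+b_1\theta_1+b_2\theta_2 .
\label{eq:identity}
\end{equation}

\medskip
\emph{Step 2: $\theta_1+\theta_2\ge1$.}
We use the convexity of volume under motions parallel to a fixed vector, a
device familiar from \citet{rogers}. Let $d=v_2-v_1$. Then $u\T d=0$ and
$\theta_1+\theta_2-1=d\T\Theta_2u$. For $i\in\mathcal I_j$ put $y_i=u\T x_i$ and
$w_i=x_i-y_iv_j$. The $w_i$ are centered normal, orthogonal to $u$, and
independent of $(y_1,\ldots,y_N)$. For real $\rho$, let $D(\rho)$ be the value
of $D$ at the matrix with columns
\[
y_iv_1+w_i+\rho\,y_i\,1\{i\in\mathcal I_2\}\,d .
\]
At $\rho=1$ this matrix is $\Xi$. The perturbation has rank at most one, so
every minor is affine in $\rho$. Hence $D(\rho)$ is convex, with an integrable
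Lipschitz constant.

The matrix $2v_1u\T-I_p$ fixes $v_1$, negates every vector orthogonal to $u$,
and has determinant $\pm1$. Multiplying the columns by it replaces
$(w_1,\ldots,w_N,\rho)$ by its negative and leaves $D$ unchanged. By the
symmetry of the $w_i$, the convex function $ED(\rho)$ is even. Its derivative at
$\rho=1$ is therefore nonnegative, and this derivative is
\[
E\sum_{i\in\mathcal I_2}y_iD\,d\T W^{-1}x_i=(ED)\,d\T\Theta_2u .
\]

\medskip
\emph{Step 3: a bound in each coordinate.}
The numbers $b_j$ and $\theta_j$ are unchanged when the $x_i$ are replaced by
$Mx_i$ and $u$ by $(M\T)^{-1}u$, for an invertible matrix $M$. Giving up the
normalization of $u$, we may assume that $\Gamma_1=I_p$ and
$\Gamma_2=\diag(\gamma_1,\ldots,\gamma_p)$. The entries of $\Xi$ are then
independent. Changing the sign of one row shows that $\Theta_1$ and $\Theta_2$
are diagonal. Consequently
\begin{equation}
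1-\theta_1=\sum_k\frac{u_k^2}{\|u\|^2}(\Theta_2)_{kk},\qquad
\frac{b_2}{b_1}=\sum_k\frac{u_k^2}{\|u\|^2}\gamma_k .
\label{eq:averages}
\end{equation}
We claim that
\begin{equation}
(\Theta_2)_{kk}\le\omega(\gamma_k),\qquad k=1,\ldots,p.
\label{eq:coordinate}
\end{equation}

Let $\xi\in\mathbb R^N$ be the $k$th row of $\Xi$, write $\gamma=\gamma_k$, and
let $E_k$ denote expectation given the other rows. We have $D=D_k\|\Pi\xi\|$,
where $D_k$ is the $(p-1)$-dimensional volume spanned by the other rows and
$\Pi$ is the projection onto their orthogonal complement. When $p=1$, take
$D_k=1$ and $\Pi=I_N$. Let $P$ be the projection onto the coordinates in
$\mathcal I_2$. The range of $\Pi$ has dimension $(\nu_1-p+1)+\nu_2$, and
$\Pi P\Pi$ has rank at most $\nu_2$. On that range its eigenvalues are thus
$\nu_1-p+1$ zeros and some $s_1,\ldots,s_{\nu_2}\in[0,1]$. Since $\xi$ has
covariance $I_N-P+\gamma P$, conditionally on the other rows,
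\[
\|\Pi\xi\|^2\overset{d}{=}A'+\gamma B',\qquad
A'=A+\sum_{l=1}^{\nu_2}(1-s_l)\zeta_l^2,\qquad
B'=\sum_{l=1}^{\nu_2}s_l\zeta_l^2 .
\]
Here the $\zeta_l$ are independent $N(0,1)$ variables, independent of $A$.
Realizing $B$ as $\sum_l\zeta_l^2$, we have $A'\ge A$ and $B'\le B$.

Now $D(W^{-1}W_2)_{kk}=\sum_{i\in\mathcal I_2}\xi_i\,\partial D/\partial\xi_i$.
The $\xi_i$ with $i\in\mathcal I_2$ are $\gamma^{1/2}$ times standard normal
variables, so the conditional mean of this sum is
$2\gamma\,\partial(E_kD)/\partial\gamma$. Hence
\begin{align}
E_k\{D(W^{-1}W_2)_{kk}\}
&=D_kE_k\frac{\gamma B'}{(A'+\gamma B')^{1/2}}
\le D_kE\frac{\gamma B}{(A+\gamma B)^{1/2}},\label{eq:second}\\
E_k\{D(W^{-1}W_1)_{kk}\}
&=D_kE_k\frac{A'}{(A'+\gamma B')^{1/2}}
\ge D_kE\frac{A}{(A+\gamma B)^{1/2}}.\nonumber
\end{align}
The second equality follows by subtracting the first from $E_kD$. Both
inequalities hold because $a(a+b)^{-1/2}$ increases in $a$ and decreases in $b$.
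Taking expectations and dividing gives
\[
\frac{(\Theta_2)_{kk}}{1-(\Theta_2)_{kk}}
\le\frac{\omega(\gamma)}{1-\omega(\gamma)},
\]
with positive denominators. This is (\ref{eq:coordinate}).

\medskip
\emph{Step 4: $\omega$ is concave.}
Fix $x>0$, let $U=xB/(A+xB)\in[0,1]$, and put
$\eta_l=E\{U^l(A+xB)^{1/2}\}/\phi(x)$. Then
$1\ge\eta_1\ge\eta_2\ge\eta_3\ge0$, and
\[
\frac{x\phi'}{\phi}=\frac{\eta_1}2,\qquad
\frac{x^2\phi''}{\phi}=-\frac{\eta_2}4,\qquad
\frac{x^3\phi'''}{\phi}=\frac{3\eta_3}8 .
\]
Differentiating $\omega=2x(\log\phi)'$ twice gives
\begin{align*}
4x^2\omega''(x)&=3\eta_3+3\eta_1\eta_2+2\eta_1^3-4\eta_2-4\eta_1^2\\
&=3(\eta_3-\eta_2)+2\eta_1(\eta_2-\eta_1)+(\eta_2+2\eta_1^2)(\eta_1-1)\le0 .
\end{align*}

By (\ref{eq:averages}), (\ref{eq:coordinate}) and Jensen's inequality,
$1-\theta_1\le\omega(b_2/b_1)$. Also $b_1\ge b_2$, because $c_1\ge c_2$.
Together with Step~2, this gives
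\[
b_1\theta_1+b_2\theta_2\ge b_1-(b_1-b_2)(1-\theta_1)
\ge b_1-(b_1-b_2)\,\omega(b_2/b_1).
\]
Substitution in (\ref{eq:identity}) proves (\ref{eq:key}), and hence a).

\medskip
\emph{Proof of b).}
Put $H=A+xB$. It involves at least two squared normal variables, so $EH^{-1/2}$
is finite. Integration by parts against the chi-squared densities gives
\begin{align*}
E(AH^{-1/2})&=E\{(r_1+1-A/H)H^{-1/2}\}\ge r_1EH^{-1/2},\\
E(BH^{-1/2})&=E\{(\nu_2-xB/H)H^{-1/2}\}\le\nu_2EH^{-1/2}.
\end{align*}
Thus $\omega(x)\le\nu_2x/(r_1+\nu_2x)$. Inserting this in (\ref{eq:key}) proves
b).

\medskip
\emph{Proof of c).}
By rotation invariance, let $u$ be the first coordinate vector. Then
$\Gamma_j=\diag(b_j,c_j,\ldots,c_j)$ and $v_1=v_2=u$. So $\theta_1+\theta_2=1$
and $\theta_2=(\Theta_2)_{11}$. As $\epsilon\to0$,
\[
b_1=\frac1{\nu+t}-\frac{\nu\epsilon}{(\nu+t)^2}+O(\epsilon^2),\qquad
\nu_2b_2=\epsilon+O(\epsilon^2),
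\]
and (\ref{eq:identity}) becomes
\begin{equation}
J_u(t)-\frac{\nu+1}{\nu+t}
=\epsilon\left\{1-\frac{\nu(\nu+1)}{(\nu+t)^2}\right\}
-(b_1-b_2)\theta_2+O(\epsilon^2).
\label{eq:expansion}
\end{equation}
In the coordinates of Step~3, $\gamma_1=b_2/b_1\sim\epsilon(\nu+t)/\nu_2$, and
$\gamma_k=c_2/c_1\to0$ for $k\ge2$. The equality in (\ref{eq:second}) with $k=1$
gives
\[
\frac{\theta_2}{\gamma_1}
=\frac{E\{D_1B'(A'+\gamma_1B')^{-1/2}\}}{E\{D_1(A'+\gamma_1B')^{1/2}\}} .
\]
Construct $\Xi$ for all $\epsilon$ by rescaling the entries of one standard
normal matrix. Rows $2,\ldots,p$ converge almost surely to linearly independent
vectors that vanish on $\mathcal I_2$. Therefore $\Pi P\Pi\to P$, every
$s_l\to1$, and $(A',B')\to(A,B)$. The limit of $D_1$ is positive and independent
of $(A,B)$. Fatou's lemma for the numerator and dominated convergence for the
denominator show that
\[
\liminf_{\epsilon\downarrow0}\frac{\theta_2}{\gamma_1}
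\ge\frac{\nu_2EA^{-1/2}}{EA^{1/2}}=\frac{\nu_2}r,
\]
since $A\sim\chi^2_{r+1}$. The value is $+\infty$ when $r=0$. Hence
$\liminf(b_1-b_2)\theta_2/\epsilon\ge1/r$, and (\ref{eq:expansion}) gives c).
\end{proof}

\subsection{Proof of Lemma \ref{lem:scalar}}

\begin{proof}
The formula of \citet{craig} states that, for $x\ge0$,
\[
\pr(\zeta_0^2>x)
=\frac2\pi\int_0^{\pi/2}\exp\left(-\frac{x}{2\sin^2\vartheta}\right)\dd\vartheta .
\]
Let $\Psi(s)=Ee^{-sV/2}=\prod_i(1+\lambda_is)^{-1/2}$ and
$\overline G(t)=\pr(\zeta_0^2>tV)$. Substituting $z=1/\sin^2\vartheta$ and then
$\rho=t(z-1)$, we get
\begin{equation}
\overline G(t)=\frac1\pi\int_1^\infty\frac{\Psi(tz)}{z(z-1)^{1/2}}\dd z
=\frac{t^{1/2}}\pi\int_0^\infty\frac{\Psi(t+\rho)}{\rho^{1/2}(t+\rho)}\dd\rho .
\label{eq:craig}
\end{equation}
For $z\ge1$,
\[
-2\frac{\partial}{\partial t}\log\Psi(tz)
=\sum_i\frac{\lambda_iz}{1+\lambda_itz}\ge\sum_i\frac{\lambda_i}{1+\lambda_it}.
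\]
Since $h[g]=-\overline G{}'/\overline G$, differentiating the first integral in
(\ref{eq:craig}) proves a).

For b), let $\Psi_\nu(s)=(1+s/\nu)^{-\nu/2}$ and $\overline G_\nu$ be the
corresponding functions for $t_\nu^2$. The ratio $\psi=\Psi/\Psi_\nu$ is
nonincreasing, because
\[
-2(\log\psi)'(s)=\sum_i\frac{\lambda_i}{1+\lambda_is}-\frac1{1+s/\nu}\ge0 .
\]
By the second integral in (\ref{eq:craig}),
$\overline G(t)/\overline G_\nu(t)=E\psi(t+U_t)$, where $U_t$ has density
proportional to $\rho^{-1/2}\Psi_\nu(t+\rho)/(t+\rho)$ on $\rho>0$. The function
$\Psi_\nu(s)/s$ is log-convex. For $t'>t$, the ratio of the density of $U_{t'}$
to that of $U_t$ is therefore nondecreasing in $\rho$. So $t+U_t$ increases
stochastically with $t$, and $\overline G/\overline G_\nu$ is nonincreasing.
This is b).
\end{proof}

\end{document}
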